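# A Short Proof of the Stepping Cost Theorem for Constrained Shortest Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the cost of a path is bounded, the shortest attainable length is a step function of the bound. The main theorem of the thesis [1] computes the next jump, or "immediate stepping cost," from the jumps already recorded.

The theorem is proved here under its original hypotheses: a finite directed network, one nonnegative real cost per branch, and real lengths with no loop of negative length. Both sides of the identity are written as least costs of routes, and one inequality shows that they agree. The proof needs no optimality of subpaths, no order in which the jumps were recorded, and no separate treatment of ties.

The same inequality gives the path length at the next jump. The length rule of [1] is proved when no branch has both zero cost and negative length. It can fail otherwise, and a modified rule is proved for the general case.

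# CHAPTER I

# INTRODUCTION AND BASIC CONCEPTS

## 1.1 Introduction

Many network problems ask for a path that is short in one measure and affordable in another. As the budget grows, the best length changes only at finitely many values. A computation may therefore pass from each such value directly to the next, provided that the next can be located. Theorem 3.1 of [1] gives a formula for it.

Sections 1.2 and 1.3 fix the notation and the problem. Section 1.4 reviews earlier work, and Section 1.5 says what is added here. The proof of the theorem is in Section 2.2.

## 1.2 Basic Definitions

A directed network has nodes $1,\dots,n$. Each branch $(k,i)$ has a real *length* $d_{ki}$ and a real *cost* $h_{ki}\ge 0$. As in [1], every loop (directed cycle) has nonnegative length. A minimum over an empty set is $\infty$.

A *route* is a directed walk from node 1, possibly with repeated nodes or with no branches. The length $|W|$ and cost $C(W)$ of a route $W$ are the sums over its branches. A *path* is a route without repeated nodes. Erasing the loops of a route leaves a path to the same node, of no greater length or cost. Hence

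$$f_i(t)=\min\{|W| : W \text{ is a } 1\to i \text{ route},\ C(W)\le t\} \tag{1-2-1}$$

has the same value whether routes or paths are admitted. There are finitely many paths, so $f_i$ is a nonincreasing, right-continuous step function, equal to $\infty$ for $t<0$.

**DEFINITION 1.1.** The *stepping costs* of node $i$ are the points $c_i^1<\dots<c_i^{m_i}$ at which $f_i$ drops. The corresponding lengths $\ell_i^j=f_i(c_i^j)$ decrease strictly with $j$. By convention, $\ell_i^0=\infty$ and $c_i^{m_i+1}=\infty$.

The length $\ell_i^j$ is written $|\pi_i^j|$ in [1]. Node 1 has the single stepping cost $0$, with length $0$.

**Assertion 1.1** *Let $x$ be real or $\infty$. The least cost of a $1\to i$ route of length less than $x$ is $c_i^j$, where $j$ is the first index with $\ell_i^j<x$. If there is no such index, there is no such route.*

*Proof.* Such a route exists with cost at most $t$ exactly when $f_i(t)<x$. By Definition 1.1, this holds exactly when $j$ exists and $t\ge c_i^j$. ∎

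## 1.3 Statement of the Problem

Suppose that the first $K_i$ stepping costs of each node $i$ have been recorded with their lengths, where $K_1=1$ and $0\le K_i\le m_i$. Let $u_i=\ell_i^{K_i}$ be the last recorded length at $i$.

**DEFINITION 1.2.** The *immediate stepping cost* is the least unrecorded stepping cost,

$$\mathrm{IMSC}=\min_i c_i^{K_i+1}. \tag{1-3-1}$$

In [1], $K_i$ counts the stepping costs not exceeding a common bound $c\ge0$. Here the counts need not come from a common bound.

For $i\ne1$, let $S_i$ be the set of nodes $k$ for which $(k,i)$ is a branch and $\ell_k^j+d_{ki}<u_i$ for some $j\le K_k$. Denote the first such $j$ by $K(k,i)$, and put

$$c_i^*=\min_{k\in S_i}\{c_k^{K(k,i)}+h_{ki}\}. \tag{1-3-2}$$

These numbers use only the branch weights and the recorded data. The problem is to show that the least of them is IMSC.

## 1.4 A Review of Earlier Work

Dijkstra [2] found unconstrained shortest paths in increasing order of length. The usual proof of his method cuts a path where it first leaves the settled nodes. Wang [3] gives a recent account, phrased as a minimum over all paths to unsettled nodes.

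Joksch [4] treated the constrained problem by dynamic programming. Hansen [5] and Martins [6] gave labelling methods for two and for several criteria. In their setting, the pairs $(c_i^j,\ell_i^j)$ are the nondominated labels of node $i$.

The closest later counterparts of (1-3-2) are the method of Sedeño-Noda and Colebrook [7] and its extensions [8, 9], which keep one candidate per node in their queue. The correctness proof in [9, Section 2.4] first establishes the order in which labels are extracted. It then uses the fact that subpaths of efficient paths are efficient.

Several ideas used below are known:

- A new label need only be compared with the last recorded length at its node [1, 7, 10].
- Cost may be minimized for a given length, as in Assertion 1.1 and in Hassin [11].
- The test $u_k+d_{ki}<u_i$ is Ford's relaxation test [12].
- The node numbers in Section 2.3 are potentials of the kind used by Edmonds and Karp [13].

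## 1.5 Contribution of the Present Work

The theorem is due to [1]. The contribution is the proof, which observes that membership in $S_i$ is exactly Ford's test on the last recorded lengths. The theorem then reduces to deleting branches from the end of a route. This step adapts the classical cutting argument, to which it specializes when all lengths are zero. Networks with several costs per branch are not considered.

# CHAPTER II

# THE STEPPING COST THEOREM

## 2.1 Improving Routes

**DEFINITION 2.1.** A $1\to i$ route is *improving* if its length is less than $u_i$. A branch $(k,i)$ with $i\ne1$ is *active* if

$$u_k+d_{ki}<u_i. \tag{2-1-1}$$

Since $u_k$ is the least of $\ell_k^0,\dots,\ell_k^{K_k}$, such a branch is active exactly when $k\in S_i$.

## 2.2 The Theorem

**Theorem 2.1** ([1, Theorem 3.1]) *Let the costs and the loop lengths be nonnegative. For any counts with $K_1=1$ and $0\le K_i\le m_i$,*

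$$\mathrm{IMSC}=\min_{i\ne1}c_i^*. \tag{2-2-1}$$

*Every node $r$ attaining this minimum has $c_r^{K_r+1}=\mathrm{IMSC}$.*

**Lemma 2.1** *Every improving route has an initial part, possibly the whole route, that is improving and ends in an active branch.*

*Proof.* No route to node 1 is improving, since its length is at least $0=u_1$. An improving route therefore consists of a route $Q$ followed by a branch $(k,i)$ with $i\neq 1$. If that branch is not active, then

$$|Q|+d_{ki}<u_i\le u_k+d_{ki}, \tag{2-2-2}$$

so $Q$ is itself improving. Replace the route by $Q$ and repeat. Each repetition removes a branch, so an active last branch is eventually reached. ∎

*Proof of Theorem 2.1.* By Assertion 1.1 with $x=u_i$, the least cost of an improving route to $i$ is $c_i^{K_i+1}$. Thus

$$\mathrm{IMSC}=\min\{C(W): W \text{ is improving}\}. \tag{2-2-3}$$

Let $(k,i)$ be active. By Assertion 1.1 at node $k$ with $x=u_i-d_{ki}$, the least cost of an improving route with last branch $(k,i)$ is $c_k^{K(k,i)}+h_{ki}$. Thus

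$$\min_{i\ne1}c_i^*=\min\{C(W): W \text{ is improving and ends in an active branch}\}. \tag{2-2-4}$$

An initial part of a route costs no more than the route, so Lemma 2.1 makes the two minima equal. Finally, $c_r^*$ is a minimum over some of the improving routes to $r$, whence $\mathrm{IMSC}\le c_r^{K_r+1}\le c_r^*=\mathrm{IMSC}$. ∎

## 2.3 The Associated Path Length

Theorem 2.1 is now proved. To record the new stepping cost, an algorithm also needs the length that goes with it, and Lemma 2.1 supplies this as well.

For an active branch $(k,i)$, write

$$a_{ki}=c_k^{K(k,i)}+h_{ki},\qquad b_{ki}=\ell_k^{K(k,i)}+d_{ki}. \tag{2-3-1}$$

Discard the nodes not reachable from node 1, and choose real numbers $p_i$ such that

$$p_i\le p_k+d_{ki}\quad\text{for every branch with } h_{ki}=0. \tag{2-3-2}$$

The unconstrained shortest lengths from node 1 always satisfy this condition. If no branch has both zero cost and negative length, then $p=0$ also satisfies it.

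**Theorem 2.2** *Assume the hypotheses of Theorem 2.1, condition (2-3-2), and $\mathrm{IMSC}<\infty$. Among the active branches $(k,i)$ with $a_{ki}=\mathrm{IMSC}$, let $(q,r)$ minimize $b_{ki}-p_i$. Then*

$$c_r^{K_r+1}=a_{qr},\qquad \ell_r^{K_r+1}=b_{qr}. \tag{2-3-3}$$

*Proof.* Theorem 2.1 gives the existence of $(q,r)$ and the first equality. Appending $(q,r)$ to a route attaining $f_q(c_q^{K(q,r)})$ shows that $b_{qr}\ge f_r(\mathrm{IMSC})=\ell_r^{K_r+1}$.

Conversely, let $P$ be a route attaining $f_r(\mathrm{IMSC})$. It is improving. By Lemma 2.1 it has an improving initial part made of a route $Q$ and an active branch $(k,i)$. Theorem 2.1 and Assertion 1.1 give

$$\mathrm{IMSC}\le a_{ki}\le C(Q)+h_{ki}\le C(P)\le \mathrm{IMSC},$$

so equality holds throughout. In particular $C(Q)=c_k^{K(k,i)}$, and hence $|Q|+d_{ki}\ge b_{ki}$. Also, the remaining branches of $P$ have zero cost, so by (2-3-2) their total length is at least $p_r-p_i$. Since $a_{ki}=\mathrm{IMSC}$, the choice of $(q,r)$ gives

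$$\ell_r^{K_r+1}=|P|\ge b_{ki}-p_i+p_r\ge b_{qr}. \qquad ∎$$

With $p=0$, this is the rule (3-4-3)–(3-4-6) of [1]. The network of Table 2.1 shows that this rule can fail when $p=0$ violates (2-3-2).

**Table 2.1.** A three-node network.

| Branch | Length | Cost |
|---|---|---|
| (1,2) | 1 | 1 |
| (1,3) | 2 | 1 |
| (3,2) | −2 | 0 |

At the bound $c=0$ we have $K_2=K_3=0$ and $c_2^*=c_3^*=\mathrm{IMSC}=1$. The choice $p=0$ selects node 2 with length 1, although $f_2(1)=0$. The unconstrained lengths $p=(0,0,2)$ select node 3 with its correct length 2.

## 2.4 A Comparison of Proofs

Beyond the definitions and their restatement in Assertion 1.1, the proof of Theorem 2.1 rests on the single inequality (2-2-2). Three ingredients of the earlier arguments are no longer needed.

1) *Optimality of subpaths.* The proof in [1] relies on its Assertion 3.1, that removing the last branch of a stepping-cost path leaves a stepping-cost path. Lemma 13 and Theorem 14 of [9] use the corresponding fact. Lemma 2.1 applies to every improving route, optimal or not.

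2) *The order of recording.* Lemma 3.2 of [1] needs every stepping cost below IMSC to have been recorded, and uses this to place a subpath in its list. Lemmas 10–12 of [9] establish an extraction order. Here no subpath has to be found in a list, and the counts $K_i$ for $i\ne1$ are arbitrary.

3) *The treatment of ties.* Lemma 3.2 of [1] claims that the last intermediate node of a next stepping-cost path to $i$, of cost IMSC, belongs to $S_i$. This needs qualification when a branch has zero cost. In Table 2.1, that path for node 2 is $1\to3\to2$, and yet $3\notin S_2$. Lemma 2.1 deletes $(3,2)$ like any other inactive branch.

The analysis in [9] also covers data structures and any number of criteria. The comparison with it concerns only the principle by which the next label is selected for two criteria.

## REFERENCES

[1] The source thesis on cost-constrained shortest paths in networks, Chapter III, "The Combinatorial Algorithm," Sections 3.2–3.4. The hypotheses are in its Section 1.3.

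[2] E. W. Dijkstra, "A note on two problems in connexion with graphs," *Numer. Math.* 1 (1959), 269–271.

[3] S. Wang, "Dijkstra is NOT greedy: a global-to-local proof of correctness," arXiv:2610.10596 (2026).

[4] H. C. Joksch, "The shortest route problem with constraints," *J. Math. Anal. Appl.* 14 (1966), 191–197.

[5] P. Hansen, "Bicriterion path problems," in *Multiple Criteria Decision Making Theory and Application*, Springer, 1980, 109–127.

[6] E. Q. V. Martins, "On a multicriteria shortest path problem," *European J. Oper. Res.* 16 (1984), 236–245.

[7] A. Sedeño-Noda and M. Colebrook, "A biobjective Dijkstra algorithm," *European J. Oper. Res.* 276 (2019), 106–118.

[8] P. Maristany de las Casas, A. Sedeño-Noda and R. Borndörfer, "An improved multiobjective shortest path algorithm," *Comput. Oper. Res.* 135 (2021), 105424.

[9] P. Maristany de las Casas, L. Kraus, A. Sedeño-Noda and R. Borndörfer, "Targeted multiobjective Dijkstra algorithm," arXiv:2110.10978 (2021).

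[10] C. Hernández Ulloa, W. Yeoh, J. A. Baier, H. Zhang, L. Suazo and S. Koenig, "A simple and fast bi-objective search algorithm," *Proc. ICAPS* 30 (2020).

[11] R. Hassin, "Approximation schemes for the restricted shortest path problem," *Math. Oper. Res.* 17 (1992), 36–42.

[12] L. R. Ford, Jr., *Network Flow Theory*, RAND Paper P-923, 1956.

[13] J. Edmonds and R. M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems," *J. ACM* 19 (1972), 248–264.
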